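\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator*{\E}{\mathbb E}

\title{\bf On the Price of Convexity in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt and Talwar answered linear queries almost optimally by combining $K$-norm mechanisms, and noted that these mechanisms also apply to nonlinear queries. We ask how far this approach can go. A \emph{log-concave protocol} adaptively runs purely private mechanisms with log-concave output densities, pays the sum of their privacy parameters, and post-processes the outputs arbitrarily. The densities may have any dimension, and their shape may depend on the database. Privacy loss is measured per unit of distance between databases.

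For every fixed $\kappa$ and all large $d$, we construct a nonlinear query $F\colon\R^n\to\R^d$ that has $\ell_2$-error $O(1/\eps)$ under $\eps$-differential privacy, but on which every log-concave protocol with budget $\kappa\eps$ has error $d^{\Omega(1)}/\eps$.

We also determine, up to constant factors, the budget that removes the gap. Log-concave protocols with public coins can simulate every $\eps$-private mechanism with $2^d$ outputs, to total variation distance $1/20$. The worst-case budget needed is $\Theta(\eps\log d/\log\log d)$ with one round and $\Theta(\eps\log\log d)$ with unrestricted rounds, and we give tight bounds for every number of rounds in between. The simulation is not computationally efficient.
\end{abstract}

\section{Introduction}

Convex geometry has been a productive source of differentially private algorithms. For a linear query with $d$ answers, Hardt and Talwar~\cite{HT10} draw noise whose level sets are dilates of a convex body $K$ associated with the query. A recursive combination of such \emph{$K$-norm mechanisms} comes within a factor $O(\log^{3/2}d)$ of the least possible error. Their analysis assumed the hyperplane conjecture, which is now a theorem~\cite{KL25}.

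The last section of~\cite{HT10} points beyond linear queries. It observes that the mechanism needs nothing from $K$ except convexity, so that it can be applied to any query on any metric space of databases. It also suggests letting the body vary with the database. We ask whether a method of this kind can be nearly optimal for every query under pure differential privacy.

Our setting is the following. A database is a point $x\in\R^n$ and a query is any map $F\colon\R^n\to\R^d$. A mechanism is $\eps$-private if moving from $x$ to $x'$ changes the probability of each event by a factor of at most $\exp(\eps\|x-x'\|_1)$. Its error is the expected Euclidean distance from its answer to $F(x)$, for the worst $x$.

We give the convex approach a great deal of freedom. In each round of a \emph{log-concave protocol}, the analyst looks at the previous outputs and picks any private mechanism whose output density is log-concave for every database. The \emph{budget} of the protocol bounds the sum of the privacy parameters of the rounds. The final answer is an arbitrary function of the outputs. Here are some examples.

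\paragraph{Noise of fixed shape.}
A round may compute any statistic of the database, in any dimension, and add $K$-norm noise calibrated to it. If all rounds have this form we speak of a \emph{$K$-norm protocol}. This covers the mechanisms that~\cite{HT10} gives for linear queries, and every adaptive composition of Laplace mechanisms~\cite{DMNS06}.

\paragraph{Noise of varying shape.}
The output distributions of a round need not be translates of one another. For instance, a round may run the exponential mechanism~\cite{MT07} with a convex loss over a convex set, as in private convex optimization~\cite{BST14}.

\subsection{Our results}

Throughout, $d$ is larger than an absolute constant, $C$ is a suitable absolute constant, and
\[
\Lambda=\frac{\ln d}{\ln\ln d}\,.
\]
Our first result shows that log-concave protocols can be polynomially far from optimal.

\begin{theorem}\label{thm:gap}
Let $\eps>0$ and $1\le G\le\Lambda/2$. There is a query $F\colon\R^n\to\R^d$, with $n=d^{16}$ and $\|F(x)-F(x')\|_2\le\|x-x'\|_1$, such that the following hold.
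\begin{enumerate}
\item Some $\eps$-private mechanism has error at most $3/\eps$.
\item If $(1+C\kappa/r)^r\le G$, then for every $r$-round log-concave protocol with budget $\kappa\eps$ there is a database on which the answer is off by at least $3d^{1/(2G)}/\eps$ with probability at least $3/4$.
\end{enumerate}
When $\eps\le d^{-12}$, the same holds over the Hamming cube $\{0,1\}^n$ with $n=O(d^4\log d/\eps)$.
\end{theorem}

For fixed $\kappa$, the choice $G=e^{C\kappa}$ covers all numbers of rounds at once. The gap is then a fixed power of $d$.

The exponent decays as the budget grows, and some decay is unavoidable. We give a new log-concave mechanism, the \emph{envelope mechanism}, which closes the gap at the budget where the lower bound stops applying, up to a constant factor. Put
\[
\Pi(d,r)=r\,(\Lambda^{1/r}-1)\,.
\]
This equals $\Lambda-1$ for $r=1$ and decreases to $\ln\Lambda\sim\ln\ln d$ as $r$ grows. Say that a protocol \emph{simulates} a mechanism if, on every database, their output distributions are within total variation distance $1/20$.

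\begin{theorem}\label{thm:price}
Let $\eps>0$ and $r\ge1$.
\begin{enumerate}
\item Every $\eps$-private mechanism with at most $2^d$ outputs, on any metric space of databases, is simulated by an $r$-round log-concave protocol with public coins and budget $O(\Pi(d,r))\cdot\eps$.
\item For some $\eps$-private mechanism with $2^d$ outputs, every such simulation needs budget $\Omega(\Pi(d,r))\cdot\eps$.
\end{enumerate}
\end{theorem}

The same threshold governs Euclidean accuracy.

\begin{corollary}\label{cor:l2}
Suppose $F\colon\R^n\to\R^d$ has an $\eps$-private mechanism with error at most $\rho$. Then some $r$-round log-concave protocol with budget $O(\Pi(d,r))\cdot\eps$ answers within distance $21\rho$ with probability at least $0.85$ on every database. If the budget is a small enough constant times $\Pi(d,r)\,\eps$, this fails for some $F$.
\end{corollary}

The envelope mechanism changes the shape of its noise with the database. With fixed shapes the loss is larger, however many rounds are used.

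\begin{theorem}\label{thm:fixed}
For $K$-norm protocols, Theorem~\ref{thm:gap} holds for all $1\le G\le d^{1/3}$, with $d/(G\eps)$ in place of $3d^{1/(2G)}/\eps$.
\end{theorem}

For constant $\kappa\ge1$ this is tight, because one $K$-norm mechanism always comes within a factor $2d+1$ of the optimum (Lemma~\ref{lem:ball}). Figure~\ref{fig:summary} collects the bounds.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
{\bf Protocol} & {\bf error ratio at budget $\kappa\eps$} & {\bf budget factor needed}\\
\hline\hline
$K$-norm, any number of rounds & $\Theta_\kappa(d)$ & $\Omega(\log d)$\\
\hline
log-concave, one round & at least $d^{\Omega(1/\kappa)}$ & $\Theta(\log d/\log\log d)$\\
\hline
log-concave, any number of rounds & at least $d^{\exp(-O(\kappa))}$ & $\Theta(\log\log d)$\\
\hline
\end{tabular}
\caption{Comparison with the best $\eps$-private mechanism, for the worst query with $d$ answers and fixed $\kappa\ge1$. The last column is the factor by which the budget must grow in order to come within a constant of the optimal error with probability $0.85$.}
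\label{fig:summary}
\end{figure}

\paragraph{Scope.}
The lower bounds concern pure privacy and nonlinear queries. They do not cover approximate privacy or heavy-tailed noise, the two settings in which smooth sensitivity~\cite{NRS07} is normally used. The simulation works in dimension up to $2^d$, and we make no claim about its running time. We have not optimized constants.

\subsection{Previous Work}

Bhaskara, Dadush, Krishnaswamy and Talwar~\cite{BDKT12} obtained a polylogarithmic approximation for linear queries without the hyperplane conjecture. Awan and Slavkovi\'c~\cite{AS21} compared $K$-norm mechanisms with one another for general statistics. De~\cite{De12} proved lower bounds for nonlinear queries that hold against all private mechanisms. Our query, like his, is a sum of bump functions. Noise calibrated to global sensitivity is known to be wasteful on favorable databases~\cite{NRS07,AD20}. Those comparisons concern noise added to the query itself, whereas our protocols may release any statistics and are judged on the worst database.

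The closest work is on a question of Steinke~\cite{Ste25}, who asked whether adaptive noise addition can replace the exponential mechanism for selection among $N$ candidates. His binary tree algorithm, run with Laplace noise, loses a factor $O(\log N)$. Leeman and Manurangsi~\cite{LM26} lose only $(\log\log N)^{O(1)}$ using Gaussian noise and concentrated privacy, and they note that their technique does not appear to help for Laplace noise. Theorem~\ref{thm:price} treats pure privacy, all mechanisms with $N$ outputs, and the larger class of log-concave rounds. In that setting the loss in budget is $\Theta(\log\log\log N)$. We know of no earlier result separating this class from general private mechanisms.

Several ingredients are borrowed. Cosets of a code were used by Khot and Naor~\cite{KN06} to build quotients of the cube with strong Poincar\'e inequalities and to place them inside the transportation metric. The spectral estimate is the usual one for random Cayley graphs~\cite{AR94}. The overlap of Definition~\ref{def:overlap} is one minus the privacy profile of~\cite{BBG18}. Correlated sampling was applied to private mechanisms in~\cite{BGH23}, and thinning out the candidates to create a gap is an idea from~\cite{LM26}.

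\subsection{Overview and organization of the paper}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:query} constructs $2^d$ classes of databases whose distances resemble those in an expander graph. Answering the query amounts to naming the class. Since few classes lie near any given one, the exponential mechanism does this easily.

The lower bound is in Section~\ref{sec:lower}. Let $e^{-V}$ be the output density of a round on the true class. Let $W$ be the average of the potentials over the endpoint of a short random walk from this class, and let $U$ be their average over all classes. Privacy makes $V$ close to $W$ at \emph{every} output. Expansion makes $W$ extremely close to $U$ at \emph{typical} outputs of $e^{-U}$. In general $e^{-W}$ could still have most of its mass somewhere else, and this is how the exponential mechanism succeeds. Pr\'ekopa's theorem rules that out for log-concave densities. A second application of the same theorem shows that a round of cost $c$ can raise the log-likelihood ratio of the true class from $s$ only to about $s^{1+O(c)}$.

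Section~\ref{sec:envelope} introduces the envelope mechanism, which achieves growth of this form when $c$ is large. Section~\ref{sec:matching} combines it with hashing to prove the matching bounds. Section~\ref{sec:fixed} treats noise of fixed shape, where the growth is only from $s$ to $(1+O(c))s$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Distances between databases, or sets of databases, are denoted $\dist$. In $\R^n$ they are $\ell_1$-distances. We write $a_+=\max\{a,0\}$. For a function $f$ on a finite set, $\bar f$ is its mean and $\|f\|$ is its $L_2$-norm under the uniform measure. All maps are assumed measurable.

\subsection{Differential Privacy}

We use the metric form of privacy, as in Sections~2.4 and~9 of~\cite{HT10}. On the Hamming cube it is the usual definition.

\begin{definition}
A mechanism $\{\mu_x\colon x\in\cD\}$ on a metric space $\cD$ is \emph{$\eps$-private} if $\mu_x(S)\le e^{\eps\,\dist(x,x')}\mu_{x'}(S)$ for all $x,x'$ and all events $S$. It is \emph{log-concave} if there are an open convex set $\Omega\subseteq\R^m$ and convex functions $V_x\colon\Omega\to\R$, called potentials, such that $\mu_x$ has density $e^{-V_x}$ on $\Omega$.
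\end{definition}

A log-concave mechanism is $\eps$-private exactly when $|V_x-V_{x'}|\le\eps\,\dist(x,x')$ on $\Omega$. A \emph{$K$-norm mechanism} with parameter $\eps$ is the special case $V_x(z)=\eps\|z-\Phi(x)\|_K+\mathrm{const}$. Here $\|\cdot\|_K$ is the norm with unit ball $K$, and $\Phi\colon\cD\to\R^m$ is any map with $\|\Phi(x)-\Phi(x')\|_K\le\dist(x,x')$.

\begin{definition}
An \emph{$r$-round log-concave protocol} first tosses public coins, independent of the database. In round $j\le r$ it runs an $\eps_j$-private log-concave mechanism. The mechanism and $\eps_j\ge0$ may depend on the coins and the earlier outputs. The answer is a function of the coins and all the outputs. The protocol has \emph{budget} $\eps'$ if $\sum_j\eps_j\le\eps'$ along every transcript.
\end{definition}

\subsection{Log-concave Functions}

Pr\'ekopa's theorem~\cite{Pre73} states that integrating out some of the variables of a log-concave function leaves a log-concave function. A minimum of log-concave functions is log-concave, so we get the following.

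\begin{fact}\label{fact:prekopa}
If $f$ and $g$ are integrable log-concave functions on $\R^m$, then $a\mapsto\int\min\{f,e^ag\}$ is log-concave on $\R$.
\end{fact}

\begin{definition}\label{def:overlap}
For convex $V,U\colon\Omega\to\R$ with $e^{-V}$ and $e^{-U}$ integrable, the \emph{overlap} at level $a$ is $\int_\Omega\min\{e^{-V},e^{a-U}\}$. We write $Y_{V,U}(a)$ for minus its logarithm.
\end{definition}

By Fact~\ref{fact:prekopa}, $Y_{V,U}$ is convex. It is also non-increasing. If $e^{-V}$ is a probability density and $|V-U|\le\tau$, then $Y_{V,U}(0)\le\tau$ and $Y_{V,U}(a)=0$ for $a\ge\tau$.

\section{A query built from codes}\label{sec:query}

Fix an integer $k$ with $1\le k\le d/\ln d$, and put
\[
L=k\ln d,\qquad b=d^4,\qquad\Gamma=\FF_2^d\,.
\]
We call the elements of $\Gamma$ \emph{labels}. Given binary matrices $H_1$ and $H_2$ with $b$ columns, where $H_2$ has $d$ rows, let
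\[
S_v=\{z\in\FF_2^b\colon H_1z=0,\ H_2z=v\}\,,
\]
and let $|v|$ be the least Hamming weight of a word in $S_v$.

\begin{lemma}\label{lem:code}
There are $H_1,H_2$ and a symmetric stochastic matrix $P$ on $\Gamma$ such that:
\begin{enumerate}
\item every $S_v$ is nonempty, and $|v|>k$ for $v\ne0$;
\item $P(u,v)>0$ implies $|u+v|\le8k$;
\item $\|P^tf-\bar f\|\le e^{-Lt}\|f-\bar f\|$ for all $f\colon\Gamma\to\R$ and integers $t\ge0$;
\item all entries of $P^d$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose both matrices uniformly at random, giving $H_1$ exactly $m_1=\lceil5k\log_2d\rceil\le8d$ rows. There are at most $d^{4k}$ nonzero words of weight at most $k$, and each lies in $\ker H_1$ with probability at most $d^{-5k}$. For row vectors $\eta,\xi$, let $\gamma(\eta,\xi)$ be the average of $(-1)^{(\eta H_1+\xi H_2)_i}$ over $i\le b$. If $(\eta,\xi)\ne0$, Hoeffding's inequality gives $|\gamma(\eta,\xi)|\le1/d$ except with probability $2e^{-d^2/2}$. There are at most $2^{9d}$ such pairs. We may therefore fix matrices for which all these bounds hold and $\ker H_1$ has no nonzero word of weight at most $k$. The rows of $H_1$ and $H_2$ are then jointly linearly independent, and the first claim follows.

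Let $z$ be a sum of $8k$ independent uniformly random standard basis vectors, conditioned on $H_1z=0$. Let $P$ move from $v$ to $v+H_2z$. This gives the second claim. The eigenvectors of $P$ are the characters of $\Gamma$. Expanding the indicator of $H_1z=0$ in characters, we find that the eigenvalue at $\xi\neq0$ is
\[
\frac{\sum_\eta\gamma(\eta,\xi)^{8k}}{\sum_\eta\gamma(\eta,0)^{8k}}\,.
\]
All terms are nonnegative and the denominator is at least $1$. So the eigenvalue lies between $0$ and $2^{m_1}d^{-8k}\le e^{-L}$, which is the third claim. Finally, $P^d(u,v)\ge2^{-d}-e^{-Ld}>0$.
\end{proof}

A database will consist of $B$ blocks of $b$ coordinates, so $n=Bb$. Choose $B$ and a scale $\sigma>0$ with
\begin{equation}\label{eq:params}
B\ge d^{12},\qquad\alpha:=\eps\sigma B\in[100\ln d,\,101\ln d]\,.
\end{equation}
For arbitrary $\eps$ we take $B=d^{12}$ and solve for $\sigma$. For $\eps\le d^{-12}$ we may instead take $\sigma=1$ and $B=\lceil100\ln d/\eps\rceil$. This second choice gives the statements about the Hamming cube.

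The class $\cA_v\subseteq\{0,\sigma\}^n$ consists of the databases in which every block is $\sigma$ times a word of $S_v$. Put $h=\sigma Bk/4$. For $u\ne v$ we have
\[
\dist(\cA_u,\cA_v)=\sigma B\,|u+v|>4h\,.
\]
By a volume argument, the Euclidean unit ball of $\R^d$ contains points $w_v$, $v\in\Gamma$, at mutual distances at least $1/2$. Our query is
\[
F(x)=\sum_{v\in\Gamma}\bigl(h-\dist(x,\cA_v)\bigr)_+\,w_v\,.
\]
At most one term is nonzero at any $x$. If $x$ and $x'$ activate different terms, the two coefficients add up to at most $\dist(x,x')$. It follows that $\|F(x)-F(x')\|_2\le\|x-x'\|_1$ for all $x,x'$.

On $\cA_v$ the query equals $hw_v$, and $h/4=\alpha k/(16\eps)\ge6L/\eps$. This gives the next fact.

\begin{fact}\label{fact:decode}
For $x\in\cA_v$, any point at distance less than $6L/\eps$ from $F(x)$ determines $v$.
\end{fact}

\begin{lemma}\label{lem:easy}
There is an $(\eps/2)$-private mechanism with outputs in $\Gamma$ that returns $v$ with probability at least $1-d^{-8k}$ whenever $\dist(x,\cA_v)<h$. Moreover, $F$ has an $\eps$-private mechanism with error at most $3/\eps$.
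\end{lemma}

\begin{proof}
Sample $\hat v=u$ with probability proportional to $\exp(-\eps\,\dist(x,\cA_u)/4)$. This is $(\eps/2)$-private. If $\dist(x,\cA_v)<h$ and $u\ne v$, then
\[
\dist(x,\cA_u)-\dist(x,\cA_v)\ge\sigma B|u+v|-2h\ge\sigma B|u+v|/2\,.
\]
At most $b^i$ labels $u$ have $|u+v|=i$. Hence $\Pr[\hat v\ne v]\le\sum_{i>k}d^{4i}e^{-\alpha i/8}\le d^{-8k}$.

To answer $F$, also release the $1$-Lipschitz quantity $\max_u(h-\dist(x,\cA_u))_+$ with Laplace noise of scale $2/\eps$, and multiply the result by $w_{\hat v}$. If this quantity is zero, the error is at most $2/\eps$. Otherwise it is at most $2/\eps+2hd^{-8k}\le3/\eps$.
\end{proof}

\section{Lower bounds via overlap estimates}\label{sec:lower}

We draw $v\in\Gamma$ uniformly, then draw $x\in\cA_v$ uniformly, and show that a log-concave protocol is unlikely to find $v$.

\subsection{From databases to labels}

A \emph{label round of cost $c$} is a family of log-concave probability densities $e^{-V_v}$, $v\in\Gamma$, on a common open convex set, such that $|V_u-V_v|\le cL$ whenever $P(u,v)>0$. A \emph{label protocol} runs such rounds adaptively on a hidden label.

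\begin{lemma}\label{lem:labels}
For every $r$-round log-concave protocol with budget $\kappa\eps$, there is an $r$-round label protocol of total cost at most $1616\kappa$ whose probability of finding $v$ is smaller by at most $\kappa/d$.
\end{lemma}

\begin{proof}
Consider a round with potentials $V_x$ and parameter $\eps_j$. Replace it by the round with potentials
\[
V_v=V'_v+\ln Z_v,\qquad\text{where}\quad V'_v=\E_{x\in\cA_v}V_x,\quad Z_v=\int e^{-V'_v}\,.
\]
These are convex. If $P(u,v)>0$, then adding a fixed word of weight at most $8k$ to every block, modulo $2$, maps $\cA_v$ bijectively to $\cA_u$. So $|V'_u-V'_v|\le8k\sigma B\eps_j\le808L\eps_j/\eps$. Normalization at most doubles this bound, and the new round has cost $1616\eps_j/\eps$.

The blocks of $x$ are independent given $v$, and changing one block changes $V_x(z)$ by at most $\eps_j\sigma b$. The exponential moment form of McDiarmid's inequality gives $\E_xe^{-V_x(z)}\le e^{-V'_v(z)+\zeta}$ with $\zeta=B(\eps_j\sigma b)^2/8$. Integrating over $z$ shows that $-\ln Z_v\le\zeta$. Therefore
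\[
\E_x\mathrm{KL}\bigl(e^{-V_v}\,\big\|\,e^{-V_x}\bigr)=\E_x\int e^{-V_v}(V_x-V_v)=-\ln Z_v\le\zeta\,.
\]
By Pinsker's inequality and~\eqref{eq:params}, the average total variation distance between the two densities is at most
\begin{equation}\label{eq:tv}
\frac{\eps_j\sigma b\sqrt B}{4}=\frac{\eps_j}{\eps}\cdot\frac{\alpha b}{4\sqrt B}\le\frac{\eps_j}{\eps d}\,.
\end{equation}
The distance between the two transcripts is at most the expected sum of the distances in the individual rounds, taken along a transcript of the label protocol. Given $v$, that transcript is independent of $x$. So~\eqref{eq:tv} applies to each term, and the sum is at most $\kappa/d$.
\end{proof}

\subsection{Stability of the overlap}

The next lemma says that convex potentials which agree at typical points of $e^{-U}$ have nearly the same overlaps. The uniform bound $A$ enters only linearly. Without convexity it would enter exponentially.

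\begin{lemma}\label{lem:stable}
Let $V,W,U\colon\Omega\to\R$ be convex with $e^{-V},e^{-W},e^{-U}$ integrable, and suppose $|W-U|\le A$. Let $\nu$ be the probability measure proportional to $e^{-U}$, and put $\beta=\E_\nu|W-U|$ and $\beta_0=\E_\nu|V-U|<\infty$. Then, for all $a\ge0$,
\[
|Y_{V,W}(a)-Y_{V,U}(a)|\le2(A+1)\,e^{a+\beta_0+\beta}\,\beta\,.
\]
\end{lemma}

\begin{proof}
Let $Z=\int e^{-U}$, and define
\[
f=\min\{e^{-V},e^{a-W}\},\qquad g=e^{a-U},\qquad J(\theta)=\int\min\{f,e^\theta g\}\,.
\]
The two overlaps are $\int f$ and $\int\min\{e^{-V},g\}$, and both are at least $J(0)$. By Jensen's inequality,
\[
J(0)\ge\int e^{-U-|V-U|-|W-U|}\ge Ze^{-\beta_0-\beta}\,.
\]
It remains to bound the ratio of each overlap to $J(0)$.

The second overlap exceeds $J(0)$ by at most $\int g\,(1-e^{U-W})_+\le e^aZ\beta$. So the logarithm of its ratio to $J(0)$ is at most $e^{a+\beta_0+\beta}\beta$.

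For the first overlap we use $f\le e^{U-W}g$. This gives $\int f=J(A+1)$, and also
\[
J(1)-J(0)=\int\bigl(\min\{f,eg\}-g\bigr)_+\le\int g\,\bigl(\min\{e^{U-W},e\}-1\bigr)_+\le2e^aZ\beta\,.
\]
The function $J$ is log-concave by Fact~\ref{fact:prekopa}. Hence
\[
\ln\frac{J(A+1)}{J(0)}\le(A+1)\ln\frac{J(1)}{J(0)}\le2(A+1)e^{a+\beta_0+\beta}\beta\,.\qedhere
\]
\end{proof}

\subsection{Progress in a single round}

Recall that $L\ge\ln d$, so $L$ exceeds any given constant once $d$ is large.

\begin{lemma}\label{lem:round}
Consider a label round of cost $c\le L$, and let $U=\E_vV_v$. Let $s\ge L$ and $s'=s^{1+400c}$. Then $\int e^{-U}\le1$, and there is a function $\omega\colon\Gamma\to[0,\infty)$ such that
\begin{equation}\label{eq:round}
\E_v\omega(v)\le\frac{c\,e^{-s}}L\qquad\text{and}\qquad\int\min\{e^{-V_v},e^{s'-s-U}\}\ge1-\frac cL-\omega(v)\quad\text{for all }v\,.
\end{equation}
\end{lemma}

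\begin{proof}
The bound $\int e^{-U}\le1$ is Jensen's inequality. Let $\nu$ be proportional to $e^{-U}$, and set
\[
W_{t,v}=\sum_uP^t(v,u)V_u\,,\qquad\beta_t(v)=\E_\nu|W_{t,v}-U|\,.
\]
Each $W_{t,v}$ is convex and satisfies $|W_{t,v}-V_v|\le cLt$. By part~4 of Lemma~\ref{lem:code}, any two of the potentials $V_u$ differ by at most $A=cLd\le cLe^L$. In particular $|W_{t,v}-U|\le A$. Applying part~3 to $v\mapsto V_v(z)$ for each $z$ gives $\E_v\beta_t(v)\le Ae^{-Lt}$. Define
\[
t_0=\lceil8s/L\rceil,\qquad\omega(v)=\sum_{t\ge t_0}e^{Lt/2}\beta_t(v)\,.
\]
Then $\E_v\omega(v)\le2Ae^{-4s}\le ce^{-s}/L$, as required.

Now fix $v$, drop it from the notation, and write $Y=Y_{V_v,U}$. We may assume $\omega\le1$. Since $e^{-Y}\ge1-Y$, it suffices to show that
\begin{equation}\label{eq:goal}
Y(s'-s)\le c/L+\omega\,.
\end{equation}

We have $\beta_0\le cLt_0+\beta_{t_0}\le9cs+1$. For a level $a\ge0$, choose
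\[
t=\lceil(2a+18cs+8s)/L\rceil\ge t_0,\qquad\varphi_a=Y_{V_v,W_{t,v}},\qquad\tau(a)=c\,(2a+18cs+9s)\,.
\]
Then $cLt\le\tau(a)$ and $\beta_t\le\omega e^{-a-9cs-4s}$. On $[0,a]$, Lemma~\ref{lem:stable} bounds $|Y-\varphi_a|$ by $2e^2(A+1)e^{-4s}\omega$, which is at most $e^{-s}\omega$ because $A\le L^2e^L$. Thus $\varphi_a$ is convex and non-increasing, and
\begin{equation}\label{eq:proxy}
\varphi_a(0)\le\tau(a),\qquad\varphi_a=0\ \text{ on }[\tau(a),\infty),\qquad|Y-\varphi_a|\le e^{-s}\omega\ \text{ on }[0,a]\,.
\end{equation}

Suppose first that $c\le1/40$. For $a=20cs$ we have $\tau(a)=cs(58c+9)\le a$, so~\eqref{eq:proxy} gives $Y(a)\le\omega$. As $s'-s\ge20cs$, this proves~\eqref{eq:goal}.

Suppose now that $c>1/40$. Put $a_0=400cs$ and $\theta=1/(5c+1)$. For $a\ge a_0$ we have $\tau(2a)\le5ca$, so $\varphi_{2a}$ vanishes at $(5c+2)a$. Since $2a=(1-\theta)a+\theta(5c+2)a$, convexity gives $\varphi_{2a}(2a)\le(1-\theta)\varphi_{2a}(a)$. By~\eqref{eq:proxy},
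\[
Y(2a)\le(1-\theta)Y(a)+2e^{-s}\omega\qquad\text{for all }a\ge a_0\,.
\]
Also $Y(a_0)\le5ca_0+1\le s^4$, using $c\le s$. After $i=\lceil6(5c+1)\ln s\rceil$ doublings we obtain
\[
Y(2^ia_0)\le s^{-2}+2(5c+1)e^{-s}\omega\le c/L+\omega\,.
\]
Finally, $2^ia_0\le s^{21c+8}\le s^{341c}\le s'-s$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Adaptive protocols}

Both error terms in~\eqref{eq:round} are proportional to the cost of the round. They can therefore be summed over any number of rounds.

\begin{proposition}\label{prop:adaptive}
An $r$-round label protocol of total cost at most $c\le L$ finds a uniformly random label with probability at most $2c/L+2^{-d}e^{s^*}$, where $s^*=L^{(1+400c/r)^r}$.
\end{proposition}

\begin{proof}
Fix the public coins. Along a transcript, let $c_j$ be the cost of round $j$, and set $s_0=L$ and $s_j=s_{j-1}^{1+400c_j}$. The AM--GM inequality gives $s_r\le s^*$. Let $V_{j,v}$ be the potentials of round $j$, and let $U_j$ and $\omega_j$ be given by Lemma~\ref{lem:round} with $s=s_{j-1}$. All of these are determined by the first $j-1$ outputs. Define three functions of the first $j$ outputs $z_1,\dots,z_j$:
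\[
p_v^j=\prod_{i\le j}e^{-V_{i,v}(z_i)},\qquad q^j=\prod_{i\le j}e^{-U_i(z_i)},\qquad\tilde p_v^j=\prod_{i\le j}\min\{e^{-V_{i,v}(z_i)},e^{s_i-s_{i-1}-U_i(z_i)}\}\,.
\]
Here $p_v^j$ is the true density and $q^j$ does not depend on $v$. We have $\tilde p_v^j\le p_v^j$ and $\tilde p_v^j\le e^{s_j}q^j$. By~\eqref{eq:round},
\[
\E_v\Bigl[\int\tilde p_v^{j-1}-\int\tilde p_v^j\Bigr]\le\E_v\int\tilde p_v^{j-1}\Bigl(\frac{c_j}L+\omega_j(v)\Bigr)\le\frac1L\E_v\int p_v^{j-1}c_j+\frac1L\int q^{j-1}c_j\,.
\]
The function $q^{j-1}$ is at most the density of the process that samples each output from the normalization of $e^{-U_i}$. The costs sum to at most $c$ along every transcript, of either process. Summing over $j$ therefore gives $\E_v\int(p_v^r-\tilde p_v^r)\le2c/L$.

The sets $T_v$ of transcripts on which the protocol answers $v$ are disjoint. Its success probability is thus
\[
\E_v\int_{T_v}p_v^r\le\frac{2c}L+e^{s^*}\E_v\int_{T_v}q^r\le\frac{2c}L+2^{-d}e^{s^*}\,.\qedhere
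\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $C=400\cdot1616$. Since $G\le\Lambda/2$, we have $d^{1/(2G)}\ge\ln d$. Use the query of Section~\ref{sec:query} with $k=\lfloor d^{1/(2G)}/\ln d\rfloor$, so that $\frac12d^{1/(2G)}\le L\le d^{1/(2G)}$. The first claim is Lemma~\ref{lem:easy}.

For the second claim, note that $C\kappa\le G$. Hence $c=1616\kappa$ is at most $\Lambda/800\le L/800$. Also $s^*\le L^G\le\sqrt d$. By Lemma~\ref{lem:labels} and Proposition~\ref{prop:adaptive}, no function of the transcript equals $v$ with probability more than
\begin{equation}\label{eq:success}
\frac\kappa d+\frac1{400}+2^{-d}e^{\sqrt d}\le\frac14\,.
\end{equation}
By Fact~\ref{fact:decode}, the answer is off by at least $6L/\eps\ge3d^{1/(2G)}/\eps$ with probability at least $3/4$. This holds for a random database, and hence for some fixed one.
\end{proof}

\section{The envelope mechanism}\label{sec:envelope}

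We turn to the upper bound. There are $N$ candidates, and candidate $i$ has a penalty $g_i(x)\ge0$. One candidate has penalty zero and we wish to find it. The mechanism has one positive coordinate per candidate, and a steep barrier keeps each coordinate away from zero. We lower the barrier for just one candidate, to a height proportional to its penalty, and then convexify. Figure~\ref{fig:env} gives the details. Geometrically, the epigraph of the potential is a convex hull that depends on the database.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.92\textwidth}
${\bf ENV}(g_1,\dots,g_N;\,p,q)$:
\begin{enumerate}
\item Put $m=pq$ and $\psi(y)=q\,(m/y)^p$ for $y>0$.
\item Let $V_x$ be the largest convex function on $(0,\infty)^N$ that lies below
\[
Q_x(y)=\sum_uy_u+\min_i\Bigl[\min\{\psi(y_i),(p+1)g_i(x)\}+\sum_{u\ne i}\psi(y_u)\Bigr].
\]
\item Release $y$ with density proportional to $e^{-V_x(y)}$. The analyst selects the index of its smallest coordinate.
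\end{enumerate}
\end{minipage}}
\caption{The envelope mechanism with parameters $p,q\ge1$.}
\label{fig:env}
\end{figure}

\begin{theorem}\label{thm:env}
If every $g_i$ is $\theta$-Lipschitz, then the envelope mechanism is log-concave and $2(p+1)\theta$-private. If $g_i(x)=0$, then it fails to select $i$ with probability at most
\[
\delta+e^{-\sqrt m}+N\exp(2m-m^{p/2}),\qquad\text{where}\quad\delta=\sum_{u\ne i}e^{q-g_u(x)/2}\,.
\]
\end{theorem}

\begin{proof}
Since $\sum_uy_u\le V_x(y)\le Q_x(y)$, the density is well defined and log-concave. We have $|Q_x-Q_{x'}|\le(p+1)\theta\,\dist(x,x')$ everywhere. Taking the largest convex minorant preserves order and commutes with adding constants, so $|V_x-V_{x'}|$ obeys the same bound. Normalization at most doubles it.

For accuracy we may assume $\delta\le1$, so that $g_u(x)\ge2q$ for all $u\ne i$. For $g>0$, let $y_g=m(q/g)^{1/p}$ be the point where $\psi=g$. Define $\psi_g$ to equal $\psi$ on $[y_g,\infty)$ and to follow the tangent line $g+pg(1-y/y_g)$ on $(0,y_g)$. Put $\psi_0=0$. Each $\psi_g$ is convex and lies below $\min\{\psi,(p+1)g\}$. Consequently,
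\begin{equation}\label{eq:sandwich}
\sum_u\bigl(y_u+\psi_{g_u(x)}(y_u)\bigr)\ \le\ V_x(y)\ \le\ y_i+\sum_{u\ne i}\bigl(y_u+\psi(y_u)\bigr)\,.
\end{equation}
Indeed, the left side is a convex minorant of $Q_x$, and the right side is at least $Q_x$.

Let $Z_g=\int_0^\infty e^{-y-\psi_g(y)}dy$ and $Z_\infty=\int_0^\infty e^{-y-\psi(y)}dy$. Restricting to $y\ge m$ shows that $Z_\infty\ge e^{-m-q}$. If $g\ge2q$, then $y_g\le m$ and the tangent line has slope $-pg/y_g\le-2$. Hence $Z_g-Z_\infty\le e^{-y_g-g}$. Moreover $y_g\ge m-q\ln(g/q)\ge m-g/2$. Together these give
\[
Z_g\le(1+e^{q-g/2})\,Z_\infty\,.
\]
As $Z_0=1$, the left inequality in~\eqref{eq:sandwich} yields $\int e^{-V_x}\le e^\delta Z_\infty^{N-1}$.

By the right inequality, the output density is then at least $e^{-\delta}$ times a product density. In this product, $y_i$ is a standard exponential variable and every other coordinate has density $e^{-y-\psi(y)}/Z_\infty$. So $y_i>\sqrt m$ with probability $e^{-\sqrt m}$. Each other coordinate is at most $\sqrt m$ with probability at most $e^{-\psi(\sqrt m)}/Z_\infty\le\exp(2m-m^{p/2})$. Outside these events $y_i$ is the smallest coordinate. The claim follows from $e^{-\delta}\ge1-\delta$.
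\end{proof}

\section{Matching bounds for every number of rounds}\label{sec:matching}

We will use an elementary inequality. For $\lambda\ge4$ and $r\ge1$,
\begin{equation}\label{eq:elem}
(\lambda/2)^{1/r}-1\ge(\lambda^{1/r}-1)/4\,.
\end{equation}
To see it, put $u=\lambda^{1/r}$. Since $2^{1/r}\le\min\{2,\sqrt u\}$, the left side is at least $(u-\sqrt u)/2\ge(u-1)/4$.

\subsection{Simulating a mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For the lower bound, suppose $\kappa\le\Pi(d,r)/(4C)$. By~\eqref{eq:elem}, $(1+C\kappa/r)^r\le\Lambda/2$. Take the instance of Theorem~\ref{thm:gap} with $G=\Lambda/2$. A simulation of the first mechanism of Lemma~\ref{lem:easy} would find $v$ with probability at least $0.9$. This contradicts~\eqref{eq:success}.

For the upper bound, it suffices to achieve budget $O(r\Lambda^{1/r})\cdot\eps$ when $r\le\ln\Lambda$. In that range $r\Lambda^{1/r}\le2\Pi(d,r)$. For larger $r$ we use only $\lfloor\ln\Lambda\rfloor$ rounds and recall that $\Pi(d,r)\ge\ln\Lambda$.

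\emph{The public coins.} Let $\{\mu_x\}$ be the given mechanism. By privacy its support does not depend on $x$, so we may assume all $\mu_x(a)$ are positive. For each output $a$, draw a standard exponential variable $E_a$ and a uniformly random infinite bit string, its \emph{name}, all independently. Put
\[
T_a(x)=\frac{E_a}{\mu_x(a)},\qquad T_*(x)=\min_aT_a(x),\qquad t_a(x)=\ln\frac{T_a(x)}{T_*(x)}\,.
\]
Each $t_a$ is nonnegative and $2\eps$-Lipschitz. Fix $x$ and let $a^*$ attain the minimum. Then $a^*$ has law $\mu_x$, so it suffices to find $a^*$ with probability $19/20$.

The variable $T_*$ is a standard exponential. Given $a^*$ and $T_*$, each other difference $T_a-T_*$ is exponential with rate $\mu_x(a)$, and so has density at most $\mu_x(a)$. Therefore
\begin{equation}\label{eq:clocks}
\E\sum_{a\ne a^*}e^{-300\,t_a}\le\E\int_0^\infty\Bigl(\frac{T_*}{T_*+w}\Bigr)^{300}dw=\frac1{299}\,.
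\end{equation}

\emph{The rounds.} Let $p$ be the least multiple of $4$ that is at least $100\Lambda^{1/r}$. Define
\[
\ell_0=0,\quad q_1=1,\qquad m_j=pq_j,\quad\ell_j=m_j^{p/4},\quad q_{j+1}=\ell_j/2\,.
\]
Since $m_{j+1}\ge\ell_j$, we have $\ln\ell_r\ge(p/4)^r\ln p\ge25^r\Lambda(\ln\Lambda)/r\ge2\ln d$. In particular $\ell_r\ge2d$.

Before round $j$ the analyst holds a guess for the first $\ell_{j-1}$ bits of the name of $a^*$. Group the outputs whose names agree with this guess by the first $\ell_j$ bits of their names. There are at most $2^{\ell_j}$ nonempty groups. Give group $u$ the penalty $g_u(x)=600\min_{a\in u}t_a(x)$, and run the envelope mechanism with parameters $p,q_j$. The selected group extends the guess to $\ell_j$ bits. After round $r$, return any member of the selected group. By Theorem~\ref{thm:env}, the budget is $2400(p+1)r\eps=O(r\Lambda^{1/r})\cdot\eps$.

\emph{Accuracy.} If the guess before round $j$ is correct, the group of $a^*$ has penalty zero. Let $\delta_j$ be the quantity $\delta$ of Theorem~\ref{thm:env}, computed for the correct guess. Each other output shares $\ell_{j-1}$ initial bits with $a^*$ with probability $2^{-\ell_{j-1}}$, independently of the $E_a$. By~\eqref{eq:clocks}, $\E\delta_j\le e^{q_j}2^{-\ell_{j-1}}/299$. Also $2^{\ell_j}\exp(2m_j-\ell_j^2)\le e^{-\sqrt{m_j}}$, because $\ell_j\ge m_j\ge100$. The probability that some round errs is therefore at most
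\[
\frac e{299}+\sum_{j\ge1}(\sqrt e/2)^{\ell_j}+2\sum_{j\ge1}e^{-\sqrt{m_j}}\le\frac1{50}\,.
\]
Another output shares all $\ell_r$ bits with $a^*$ with probability at most $2^{d-\ell_r}\le2^{-d}$. The total is below $1/20$.
\end{proof}

\subsection{Euclidean error}

To apply the simulation to real-valued answers, we first locate the answer roughly.

\begin{lemma}\label{lem:ball}
If $F\colon\R^n\to\R^d$ has an $\eps$-private mechanism with error at most $\rho$, where $\rho>0$, then it has a $K$-norm mechanism with parameter $\eps$ and error at most $(2d+1)\rho$.
\end{lemma}

\begin{proof}
Let $\Phi(x)$ be the mean of the output distribution $\mu_x$, so $\|\Phi(x)-F(x)\|_2\le\rho$. If $\tau=\eps\|x-x'\|_1\le1$, then
\[
\|\Phi(x')-\Phi(x)\|_2=\Bigl\|\int(a-F(x))\,(d\mu_{x'}-d\mu_x)(a)\Bigr\|_2\le(e^\tau-1)\rho\le2\tau\rho\,.
\]
Subdividing longer segments shows that $\Phi$ is $2\eps\rho$-Lipschitz. So we may add to $\Phi(x)$ noise with density proportional to $\exp(-\|z\|_2/(2\rho))$. Its expected length is $2d\rho$.
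\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l2}]
If $\rho=0$ then $F$ is constant, so assume $\rho>0$. Round the answer of the given mechanism to the grid $(\rho/\sqrt d)\mathbb Z^d$, and reduce its integer coordinates modulo $200d^2$. The result is an $\eps$-private mechanism with at most $2^{d^2}$ outputs. Replacing $d$ by $d^2$ at most doubles $\Lambda$. By Theorem~\ref{thm:price} and~\eqref{eq:elem}, we can simulate this mechanism with budget $O(\Pi(d,r))\cdot\eps$.

Run the mechanism of Lemma~\ref{lem:ball} as part of the first round, which remains log-concave. Output the grid point in the simulated residue class that is closest to this rough estimate.

Couple the simulation with the original mechanism. With probability at least $0.85$, three things happen: the residues agree, the rounded answer is within $21\rho$ of $F(x)$, and the rough estimate is within $60d\rho$ of $F(x)$. Distinct points of a residue class are at least $200d^{3/2}\rho$ apart, so in this case we output the rounded answer.

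Conversely, if $\kappa\le\Pi(d,r)/(4C)$, then Theorem~\ref{thm:gap} applies with $G=\Lambda/2$ and $\rho=3/\eps$. On some database the answer is off by at least $\rho\ln d$ with probability at least $3/4$.
\end{proof}

\section{Noise of fixed shape}\label{sec:fixed}

For $K$-norm protocols we can average the statistics rather than the potentials. This gives a stronger form of Lemma~\ref{lem:round}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Use the query of Section~\ref{sec:query} with $k=\lfloor d/(2G\ln d)\rfloor$, so that $d/(4G)\le L\le d/(2G)$. A round releases $\Phi(x)+X$, where $X$ has density $e^{-V}$ and $V=\eps_j\|\cdot\|_K+\mathrm{const}$. Let $\xi=\nabla V(X)$. Integrating the derivative of the density along a segment gives
\begin{equation}\label{eq:shift}
\mathrm{TV}(X,X+w)\le\tfrac12\E|\langle\xi,w\rangle|\qquad\text{for every vector }w\,.
\end{equation}
For each value of $\xi$, the function $x\mapsto\langle\xi,\Phi(x)\rangle$ is $\eps_j$-Lipschitz.

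Let $\Phi_v$ be the mean of $\Phi$ on $\cA_v$. By the bounded differences inequality for variances, $\langle\xi,\Phi(x)\rangle$ has variance at most $B(\eps_j\sigma b)^2/4$ over $x\in\cA_v$. By~\eqref{eq:shift}, replacing $\Phi(x)$ with $\Phi_v$ changes the round by at most the amount in~\eqref{eq:tv}, on average. As in Lemma~\ref{lem:labels}, we make this replacement in all rounds and lose at most $\kappa/d$. With $c_j=1616\eps_j/\eps$, we have $\eps_j\|\Phi_u-\Phi_v\|_K\le c_jL$ whenever $P(u,v)>0$.

Let $\bar\Phi=\E_v\Phi_v$, and let $e^{-U}$ be the density of $\bar\Phi+X$. Given $s\ge L$, put $t=\lceil3s/L\rceil$ and $\Psi_v=\sum_uP^t(v,u)\Phi_u$. Since $\eps_j\|\Phi_v-\Psi_v\|_K\le c_jLt\le4c_js$, the density of $\bar\Phi+(\Phi_v-\Psi_v)+X$ is at most $e^{4c_js-U}$. By~\eqref{eq:shift}, its total variation distance from $\Phi_v+X$ is at most
\[
\omega(v)=\E|\langle\xi,\Psi_v-\bar\Phi\rangle|\,.
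\]
Applying parts~3 and~4 of Lemma~\ref{lem:code} to $v\mapsto\langle\xi,\Phi_v\rangle$ gives $\E_v\omega(v)\le c_jLd\,e^{-3s}\le c_je^{-s}/L$. Thus~\eqref{eq:round} holds with $s'=(1+4c_j)s$.

The proof of Proposition~\ref{prop:adaptive} now applies with $s_j=(1+4c_j)s_{j-1}$, so that $s_r\le LG\le d/2$. The protocol finds $v$ with probability at most
\[
\frac\kappa d+\frac{3232\,\kappa}L+2^{-d}e^{d/2}\,.
\]
This is at most $1/4$, because $\kappa\le G\le d^{1/3}$ and $L\ge d^{2/3}/4$. By Fact~\ref{fact:decode}, on some database the answer is off by at least $6L/\eps\ge d/(G\eps)$ with probability at least $3/4$.
\end{proof}

\begin{thebibliography}{DMNS06}\small

\bibitem[AD20]{AD20} H.~Asi and J.~Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

\bibitem[AR94]{AR94} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms}, 5, 1994.

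\bibitem[AS21]{AS21} J.~Awan and A.~Slavkovi\'c. Structure and sensitivity in differential privacy: comparing $K$-norm mechanisms. \emph{J. Amer. Statist. Assoc.}, 116, 2021.

\bibitem[BBG18]{BBG18} B.~Balle, G.~Barthe and M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.

\bibitem[BDKT12]{BDKT12} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy and K.~Talwar. Unconditional differentially private mechanisms for linear queries. In \emph{STOC}, 2012.

\bibitem[BGH$^+$23]{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[BST14]{BST14} R.~Bassily, A.~Smith and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

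\bibitem[De12]{De12} A.~De. Lower bounds in differential privacy. In \emph{TCC}, 2012.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010. Section numbers refer to arXiv:0907.3754.

\bibitem[KL25]{KL25} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 35, 2025.

\bibitem[KN06]{KN06} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.

\bibitem[LM26]{LM26} E.~Leeman and P.~Manurangsi. Nearly-optimal private selection via Gaussian mechanism. In \emph{FORC}, 2026. arXiv:2511.06871.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

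\bibitem[NRS07]{NRS07} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem[Pr\'e73]{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem[Ste25]{Ste25} T.~Steinke. Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

\end{thebibliography}
\end{document}
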